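\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Tr}{Tr}

\title{Sign independence of the free energy\\ of the sparse SYK model at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse Sachdev-Ye-Kitaev (SYK) model couples $n$ Majorana fermions through $O(n)$ terms with random signs. The quenched and annealed free energies of the dense model are known to agree, but the concentration argument which shows this fails at bounded degree.

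We prove that on locally tree-like hypergraphs, including random hypergraphs of any fixed average degree, \emph{all} choices of the signs give the same free energy up to $o(n)$. This holds at every temperature, including zero. In particular, the quenched free energy equals the free energy annealed over the signs. The result follows from a stronger one. For any two sign patterns and any $\epsilon>0$, a circuit of local channels, of depth independent of $n$, maps every state of the first model to a state of the second whose free energy is larger by at most $\epsilon n$. Hence near ground states can be chosen to depend on the signs in a Lipschitz way. We also show by example that the hypergraph, unlike the signs, cannot in general be annealed or replaced by its local limit. We do not prove that the free energy density converges. The proofs combine a cavity argument with the passivity of equilibrium states.
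\end{abstract}

\tableofcontents

\section{Introduction}

The Sachdev-Ye-Kitaev (SYK) model~\cite{SY,Kitaev,MS} is a system of $n$ Majorana fermions in which every $q$ of them interact with a random coupling. Its sparse version retains $O(n)$ of the interactions, placed on the hyperedges of a sparse random hypergraph. The sparse model was introduced by Xu, Susskind, Su and Swingle~\cite{XSSS} and by Garc\'ia-Garc\'ia, Jia, Rosa and Verbaarschot~\cite{GJRV}, and the variant with $\pm1$ couplings by Tezuka et al~\cite{Tezuka}. Path integrals and numerics suggest that a bounded number of terms per fermion already reproduces much of the physics of the dense model. This makes the sparse model a natural target for quantum simulation.

The rigorous theory of the dense model has advanced quickly. Gamarnik, Pernice, Schmidhuber and Zlokapa~\cite{GPSZ}, whose paper is our starting point, computed its free energy limit at high temperature. They average over Rademacher signs, which turns the partition function into a sum of chord crossing signs over sparse hypergraphs, and they evaluate this sum by a cavity recursion on hypertrees. He~\cite{He} then obtained the limit at every temperature, together with the ground state energy. Basu, Kothari and Midha~\cite{BKM} found the ground state energy for growing $q$. Schmidhuber and Zlokapa~\cite{SZ} developed a quantum cavity method which estimates thermal expectations in polynomial time. Much less is known at bounded degree. The universality theorem of Anschuetz, Gamarnik and Kiani~\cite{AGK} identifies the sparse and dense ground state energies when the degree diverges. Herasymenko et al~\cite{HSHT} showed that at bounded degree Gaussian states achieve a constant fraction of the optimal energy.

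The property which sets the SYK model apart from spin glasses is that one may average the partition function over the disorder at any temperature~\cite{GMV,BS}. For the dense model this was proved by Anschuetz, Chen, Kiani and King~\cite{ACKK}, and it is what makes the chord expansion of~\cite{GPSZ} a statement about typical instances. The proof uses the fact that in any state the mean squared expectation of the terms is $o(1)$. At bounded degree this is false, since a constant fraction of the terms have disjoint supports and commute. The argument then leaves an error of order $n$.

Classical models give no reason to expect that the error can be removed. Replace the Majorana operators by Ising spins, on a hypergraph with $m$ hyperedges. One obtains the $q$-XOR problem. For suitable signs its optimum is $m$, while for random signs a union bound gives at most $(1+o(1))\sqrt{2mn\log2}$. Thus for large $m/n$ the average of the low temperature partition function is dominated by atypical signs. For even $q\ge4$ and large degree, the near optimal solutions of such models also exhibit the overlap gap property, which obstructs local algorithms~\cite{CGPR,OGP}. Anschuetz~\cite{Ans} extended this method to stable quantum algorithms.

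\subsubsection*{The main result and the proof technique}

We show that for fermions on a locally tree-like hypergraph the signs are irrelevant, at every degree and every temperature. Theorem~\ref{thm:main} concerns a single term which lies on no short cycle. It provides a channel, acting on a bounded neighborhood of the term, which reverses its sign at a free energy cost of at most $\epsilon$. The same channel works for every input state, in or out of equilibrium. The costs of successive reversals therefore simply add. This has three consequences.
\begin{enumerate}
\item All sign patterns have the same free energy and the same ground state energy, up to $o(n)$. So the chord sum of~\cite{GPSZ}, formed on the given hypergraph, computes the free energy of every instance at every positive temperature.
\item Any two sign patterns are related by a circuit of constant depth. Preparing a state of a given energy density is essentially as hard for the worst signs as for random signs, or for constant signs.
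\item Near ground states can be chosen as a Lipschitz function of the signs. Thus no overlap gap argument which resamples only the signs can separate stable maps from the optimum.
\end{enumerate}
We make no assumption of uniqueness or correlation decay. This matters, because we show that the local limit of the hypergraph does not always determine the free energy.

The mechanism is as follows. Remove a term $e$ from an infinite hypertree, as in the cavity method. The hypertree splits into $q$ branches. Negating all Majorana operators in one branch is a symmetry $\theta$ of the remaining Hamiltonian, and it negates the removed term. In a spin model the analogous symmetry can be spontaneously broken. Here it cannot. An order parameter would be a product of two odd operators from different branches. These anticommute at all times, which forces their thermal correlation to vanish.

Now move the coupling of $e$ slowly from $J_e$ through $0$ to $-J_e$, in contact with a heat bath. A local process cannot change the weights of the pure phases. Since $\theta$ fixes every phase, the second half of the process is the mirror image of the first, and the total work is zero. This handles equilibrium states. The state for which the reversal is most expensive must be an equilibrium state, because otherwise one could first extract work from it. The minimax theorem then yields one process for all states, and compactness transfers it to finite hypergraphs.

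Several of these ingredients are known. The vanishing of odd correlations is an infinite volume form of Hastings' theorem that fermionic correlations decay at any positive temperature~\cite{Hastings}. The characterization of equilibrium by the impossibility of extracting work is due to Pusz and Woronowicz~\cite{PW}; we prove the variant that we need. We rely on Araki's perturbation theory of equilibrium states~\cite{BR,OP}. Stepwise isothermal processes are standard in quantum thermodynamics~\cite{AG}, and the work cost of processes which succeed on all inputs is studied in~\cite{FBB}. To our knowledge, the reversal theorem and its consequences at bounded degree are new.

Section~\ref{sec:results} states the results. They are proved in Sections~\ref{sec:proof} and~\ref{sec:loose}. Section~\ref{sec:hypergraph} treats the dependence on the hypergraph, and Section~\ref{sec:open} lists open problems.

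\subsubsection*{Notations and conventions}

Throughout, $q\ge2$ is a fixed even integer. A hypergraph $G=(V,E)$ is $q$-uniform and may have repeated hyperedges. Each hyperedge comes with an ordering of its nodes. A cycle of length $\ell\ge2$ consists of distinct hyperedges $e_1,\dots,e_\ell$ and distinct nodes $i_1,\dots,i_\ell$ with $i_k\in e_k\cap e_{k+1}$, indices taken modulo $\ell$. Two nodes are adjacent if they share a hyperedge, and $B_R(e)$ is the set of nodes within distance $R$ of $e$.

The Majorana operators $\psi_i$, $i\in V$, are self-adjoint and satisfy $\psi_i\psi_j+\psi_j\psi_i=2\delta_{ij}$. For $S\subset V$, $\cA(S)$ is the $C^*$-algebra generated by $\psi_i$, $i\in S$. The parity automorphism $\Theta$ negates every $\psi_i$. An operator $x$ is even if $\Theta(x)=x$ and odd if $\Theta(x)=-x$. \emph{All states of the fermions are assumed to be even}, that is, to vanish on odd operators. We write $\sigma(x)$ for the expectation of $x$ in the state $\sigma$.

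A \emph{gate on $S$} is a channel $\sigma\mapsto\sum_aM_a\sigma M_a^*$ with $\sum_aM_a^*M_a=1$, where each $M_a\in\cA(S)$ is either even or odd. Such a channel is realized by an even unitary acting on $S$ and on fresh fermionic modes. A circuit of depth $L$ consists of $L$ layers, each made of gates on disjoint sets. The abbreviation w.h.p.\ means with probability tending to one.

\section{Main result. Reversing the signs}\label{sec:results}

Let $G=(V,E)$ have an even number $n$ of nodes, so that the Majorana operators act on $\C^{2^{n/2}}$. For $e=(i_1,\dots,i_q)$ let $\psi_e=i^{q/2}\psi_{i_1}\cdots\psi_{i_q}$. This operator is self-adjoint, $\psi_e^2=1$, and $\psi_e\psi_f=(-1)^{|e\cap f|}\psi_f\psi_e$. Given couplings $J\in\R^E$, the Hamiltonian is
\[
H_J=\sum_{e\in E}J_e\psi_e .
\]
For $s\in\{\pm1\}^E$ we write $sJ=(s_eJ_e)_{e\in E}$. We write $J^e$ for $J$ with the sign of $J_e$ reversed.

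For $\beta\in(0,\infty]$, the free energy of a state $\sigma$ and the free energy of the model are
\[
\cF_{\beta,J}(\sigma)=\sigma(H_J)-\beta^{-1}S(\sigma),\qquad F_\beta(J)=\min_\sigma\cF_{\beta,J}(\sigma),
\]
where $S$ is the von Neumann entropy. For finite $\beta$ we have $F_\beta(J)=-\beta^{-1}\log Z_\beta(J)$ with $Z_\beta(J)=\Tr e^{-\beta H_J}$. The value $F_\infty(J)$ is the least eigenvalue of $H_J$. We call $(G,J)$ \emph{$d$-bounded} if all degrees and all $|J_e|$ are at most $d$.

\begin{theorem}[Reversing one sign]\label{thm:main}
For every $d$, $\beta\in(0,\infty)$ and $\epsilon>0$ there exists $R=R(q,d,\beta,\epsilon)$ with the following property. Let $(G,J)$ be $d$-bounded and let $e$ lie on no cycle of length at most $R$. Then there is a gate $\cE$ on $B_R(e)$, depending only on the hyperedges which meet $B_R(e)$ and on their couplings, such that
\[
\cF_{\beta,J^e}(\cE\sigma)\le\cF_{\beta,J}(\sigma)+\epsilon\qquad\text{for every state }\sigma .
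\]
\end{theorem}

A sequence $(G_n,J_n)$, with $G_n$ on $n$ nodes, is called \emph{tree-like} if for every $\eta>0$ there is $d$ such that the following holds for every $R$ and all large $n$. One can delete hyperedges of total weight $\sum|J_e|\le\eta n$ so that the remainder is $d$-bounded and has no cycle of length at most $R$. For a random sequence we require this to be possible w.h.p., and the conclusions below then hold w.h.p.

The standard sparse SYK ensembles are tree-like. Let $G_n$ consist of $\lfloor\alpha n\rfloor$ independent uniform hyperedges, or contain each $q$-set independently with probability $\alpha n/\binom nq$, or be a random regular hypergraph of fixed degree. Let the $J_e$ be i.i.d.\ with $\E|J_e|<\infty$, for instance Rademacher or Gaussian. The expected number of cycles of length at most $R$ is bounded. Moreover, consider the hyperedges which have $|J_e|>d$ or contain a node of degree above $d$. Their total weight divided by $n$ converges in probability to a constant, and this constant tends to $0$ as $d\to\infty$.

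\begin{theorem}[Reversing many signs]\label{thm:circuit}
Let $(G_n,J_n)$ be tree-like, $\beta\in(0,\infty]$ and $\epsilon>0$. There is a constant $L$ such that for all large $n$ there are circuits $\cC_s$, $s\in\{\pm1\}^{E}$, of depth at most $L$ and with gates on at most $L$ nodes, satisfying the following for every state $\sigma$.
\begin{enumerate}
\item[(a)] $\cF_{\beta,sJ_n}(\cC_s\sigma)\le\cF_{\beta,J_n}(\sigma)+\epsilon n$ for every $s$.
\item[(b)] If $s$ and $s'$ differ in $k$ coordinates, then $\cC_s\sigma$ and $\cC_{s'}\sigma$ agree on $\cA(V\setminus S)$ for some set $S$ of at most $Lk$ nodes.
\end{enumerate}
\end{theorem}

To state the first corollary we introduce the chord sum of $(G,J)$. For each $e$, independently, take a Poisson process of rate $\beta|J_e|$ on $[0,1]$, conditioned to have an even number of points. Join the first point to the second by a chord, the third to the fourth, and so on. Let $\mathrm{cr}(e,f)$ be the number of pairs consisting of a chord of $e$ and a chord of $f$ whose endpoints interlace. Define
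\[
Z^{\rm ch}_\beta(J)=2^{n/2}\prod_{e\in E}\cosh(\beta J_e)\;\E\prod_{\{e,f\}:\,|e\cap f|\text{ odd}}(-1)^{\mathrm{cr}(e,f)} .
\]
With exactly one chord per hyperedge, the expectation would be the crossing weight $b_G$ of~\cite{GPSZ}.

\begin{corollary}[Quenched, annealed and worst case signs]\label{cor:free}
Let $(G_n,J_n)$ be tree-like. For every $\beta_0>0$,
\begin{equation}\label{eq:allsigns}
\sup_{\beta_0\le\beta\le\infty}\ \max_{s}\ |F_\beta(sJ_n)-F_\beta(J_n)|=o(n).
\end{equation}
For finite $\beta$ and uniformly random $s$ we have $\E_sZ_\beta(sJ_n)=Z^{\rm ch}_\beta(J_n)$, and
\begin{equation}\label{eq:annealed}
\max_s\big|\log Z_\beta(sJ_n)-\log Z^{\rm ch}_\beta(J_n)\big|=o(n).
\end{equation}
In particular $\E_s\log Z_\beta(sJ_n)=\log\E_sZ_\beta(sJ_n)+o(n)$.
\end{corollary}

\begin{corollary}[Stable near ground states]\label{cor:stable}
Let $(G_n,J_n)$ be tree-like and $\epsilon>0$. There is $L$ such that for all large $n$ there are states $\rho_s$ with
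\[
\rho_s(H_{sJ_n})\le F_\infty(sJ_n)+\epsilon n\qquad\text{for every }s,
\]
and such that changing $k$ signs leaves $\rho_s$ unchanged outside a set of at most $Lk$ nodes.
\end{corollary}

The states $\rho_s$ are all obtained from one ground state, which we do not know how to prepare efficiently. Theorem~\ref{thm:circuit} does give an efficient reduction. In the ensembles above with $\pm1$ couplings, the gates come from a finite list indexed by the possible neighborhoods. Hence an algorithm which prepares a state of energy $E$ for one sign pattern yields, with a constant number of extra layers, a state of energy at most $E+\epsilon n$ for any other.

\section{Proof of the main result, Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\beta\in(0,\infty)$. Until the end of Subsection~\ref{sec:infinite}, and in Section~\ref{sec:loose}, $(G,J)$ is a $d$-bounded hypergraph on a finite or countable node set, with a distinguished hyperedge $e$. Let $\cA=\cA(V)$, and let $\cA_\loc$ be the union of $\cA(S)$ over finite $S$. The even states of $\cA$ form a convex set which is compact and metrizable in the weak$^*$ topology. Put $u_0=J_e$ and, for $u\in\R$,
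\[
H_u=u\psi_e+\sum_{f\ne e}J_f\psi_f .
\]
This sum is formal when $G$ is infinite. However, $[H_u,x]$ is a finite sum for $x\in\cA_\loc$, because an even operator commutes with every operator of disjoint support.

\subsection{Protocols and their work}

A \emph{protocol} $\pi$ consists of a real diagonal $k\times k$ matrix $K$, signs $p_1,\dots,p_k$, and a unitary $U=(U_{ab})\in\cA_\loc\otimes M_k(\C)$ with $\Theta(U_{ab})=p_ap_bU_{ab}$. We think of $K$ as the Hamiltonian of a finite bath, which starts in the state $\tau=e^{-\beta K}/\Tr e^{-\beta K}$. Write $\E_\tau=\mathrm{id}\otimes\tau$. The protocol maps a state $\varphi$ to the state
\begin{equation}\label{eq:kraus}
(\pi\varphi)(x)=\varphi\big(\E_\tau[U^*xU]\big)=\sum_{a,b}\tau_{bb}\,\varphi(U_{ab}^*xU_{ab}).
\end{equation}
If all entries of $U$ lie in $\cA(S)$, this is a gate on $S$, and we say that $\pi$ is supported on $S$. The \emph{work} of $\pi$, when the coupling of $e$ changes from $u$ to $v$, is the operator
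\begin{equation}\label{eq:work}
W_\pi^{u,v}=\E_\tau\big[U^*[H_v+K,U]\big]+(v-u)\psi_e .
\end{equation}
Formally this is $\E_\tau[U^*(H_v+K)U-(H_u+K)]$. It is an even self-adjoint element of $\cA_\loc$.

\begin{lemma}\label{lem:protocols}
\begin{enumerate}
\item[(a)] For protocols $\pi,\pi'$ there is a protocol $\pi''$ such that, for all $u,v,v'$ and $\varphi$,
\[
\varphi(W_{\pi''}^{u,v'})=\varphi(W_\pi^{u,v})+(\pi\varphi)(W_{\pi'}^{v,v'}).
\]
\item[(b)] For fixed $u,v$, the set of all operators $W_\pi^{u,v}$ is convex.
\item[(c)] If $G$ is finite, then $\cF_{\beta,J^e}(\pi\sigma)\le\cF_{\beta,J}(\sigma)+\sigma(W_\pi^{u_0,-u_0})$ for every state $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the tensor product of the two baths and the unitary $U'U$. Then
\begin{align*}
&(U'U)^*(H_{v'}+K+K')U'U-(H_u+K+K')\\
&\quad=U^*\big[U'^*(H_{v'}+K')U'-(H_v+K')\big]U+\big[U^*(H_v+K)U-(H_u+K)\big],
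\end{align*}
where only finitely many terms of the Hamiltonians contribute. Apply $\varphi\otimes\tau\otimes\tau'$.

For (b), take the direct sum of two baths and of the two unitaries. Adding a constant to $K$ does not change the work. By doing so in one summand we can give the two summands any Gibbs weights $p$ and $1-p$ with $0<p<1$.

For (c), let $\tau'$ be the final state of the bath. Subadditivity gives $S(\sigma)+S(\tau)\le S(\pi\sigma)+S(\tau')$. The variational principle for $\tau$ gives $\beta(\tau'(K)-\tau(K))\ge S(\tau')-S(\tau)$. Therefore
\begin{align*}
\sigma(W_\pi^{u_0,-u_0})&=(\pi\sigma)(H_{J^e})-\sigma(H_J)+\tau'(K)-\tau(K)\\
&\ge(\pi\sigma)(H_{J^e})-\sigma(H_J)+\beta^{-1}\big(S(\sigma)-S(\pi\sigma)\big).\qedhere
\end{align*}
\end{proof}

By part (c), it suffices to find a protocol whose work is at most $\epsilon$ as an operator.

\subsection{Equilibrium states}

The derivation $i[H_u,\cdot\,]$ generates a strongly continuous group $\alpha^u_t$ of automorphisms of $\cA$. This group is the limit of the finite volume evolutions, and $\cA_\loc$ is a core for its generator. See~\cite[Theorem 6.2.4]{BR}, whose proof applies to even fermionic interactions, and also~\cite{NSY}. A state $\omega$ is called \emph{$u$-KMS} if, for all $x,y\in\cA$, the function $f(t)=\omega(x\,\alpha^u_t(y))$ has a bounded continuous extension to the strip $0\le\operatorname{Im}t\le\beta$, analytic in the interior, with
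\[
f(t+i\beta)=\omega(\alpha^u_t(y)\,x),\qquad t\in\R .
\]
These are the infinite volume Gibbs states, and there may be many of them. We need three propositions about them, which are proved in Section~\ref{sec:loose}.

\begin{proposition}[Passivity]\label{prop:passive}
If $\omega(W_\pi^{u,u})\ge0$ for every protocol $\pi$, then $\omega$ is $u$-KMS.
\end{proposition}

Now fix a $u_0$-KMS state $\omega$. Let $\cM$ be the von Neumann algebra generated by $\cA$ in the GNS representation of $\omega$, and let $\cZ$ be its center. Denote Araki's relative entropy by $D(\cdot\|\cdot)$. A state $\varphi$ with $D(\varphi\|\omega)<\infty$ extends to a normal state of $\cM$. Define
\[
\cN=\{\varphi:\ D(\varphi\|\omega)<\infty\ \text{ and }\ \varphi=\omega\text{ on }\cZ\}.
\]
The second condition says that $\varphi$ gives the pure phases the same weights as $\omega$ does.

\begin{proposition}[Relaxation]\label{prop:relax}
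For every $v\in\R$ the set $\cN$ contains exactly one $v$-KMS state, denoted $\varphi_v$. For every $\varphi\in\cN$ there are protocols $\pi_k$ with $\varphi(W_{\pi_k}^{v,v})\le0$ and $\pi_k\varphi\to\varphi_v$ in the weak$^*$ topology.
\end{proposition}

In particular $\varphi_{u_0}=\omega$. These two propositions have analogues for spin systems. The third is specific to fermions.

\begin{proposition}[Mirror symmetry]\label{prop:mirror}
If $e$ lies on no cycle, then $\varphi_{-v}(\psi_e)=-\varphi_v(\psi_e)$ for every $v\in\R$.
\end{proposition}

\subsection{Reversing a term which lies on no cycle}\label{sec:infinite}

\begin{proposition}\label{prop:infinite}
If $e$ lies on no cycle, then for every $\epsilon>0$ there is a protocol $\pi$ with $W_\pi^{u_0,-u_0}\le\epsilon$.
\end{proposition}

\begin{proof}
Define the least work needed to move the coupling from $u$ to $-u_0$, starting in the state $\varphi$:
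\[
w_u(\varphi)=\inf_\pi\varphi(W_\pi^{u,-u_0})\in[-\infty,\infty).
\]
As an infimum of continuous functions, $w_u$ is upper semicontinuous. The trivial protocol $U=1$ gives $w_u\le|u+u_0|$. By \eqref{eq:work} and Lemma~\ref{lem:protocols}(a),
\begin{align}
w_u(\varphi)&=(v-u)\varphi(\psi_e)+w_v(\varphi),\label{eq:quench}\\
w_v(\varphi)&\le\varphi(W_\pi^{v,v})+w_v(\pi\varphi).\label{eq:bellman}
\end{align}
Let $\omega$ maximize $w_{u_0}$ over all states. We claim that $w_{u_0}(\omega)\le0$. We may assume that this value is finite. By \eqref{eq:bellman} and maximality, every protocol satisfies
\[
\omega(W_\pi^{u_0,u_0})\ge w_{u_0}(\omega)-w_{u_0}(\pi\omega)\ge0 .
\]
So $\omega$ is $u_0$-KMS by Proposition~\ref{prop:passive}. Form $\cN$ and the states $\varphi_v$ from this $\omega$. Proposition~\ref{prop:relax}, inequality \eqref{eq:bellman} and upper semicontinuity give
\begin{equation}\label{eq:relaxed}
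w_v(\varphi)\le\limsup_kw_v(\pi_k\varphi)\le w_v(\varphi_v)\qquad\text{for all }\varphi\in\cN .
\end{equation}
Fix $N\ge1$ and let $u_j=(1-2j/N)u_0$ for $0\le j\le N$. By \eqref{eq:quench} and \eqref{eq:relaxed},
\[
w_{u_j}(\varphi_{u_j})\le-\frac{2u_0}{N}\varphi_{u_j}(\psi_e)+w_{u_{j+1}}(\varphi_{u_{j+1}}).
\]
Since $u_N=-u_0$, we have $w_{u_N}\le0$. Iterating,
\[
w_{u_0}(\omega)\le-\frac{2u_0}{N}\sum_{j=0}^{N-1}\varphi_{u_j}(\psi_e).
\]
As $u_{N-j}=-u_j$, Proposition~\ref{prop:mirror} shows that the terms with $1\le j\le N-1$ sum to zero. Hence $w_{u_0}(\omega)\le2|u_0|/N$ for every $N$, which proves the claim.

The map $(\varphi,W)\mapsto\varphi(W)$ is affine and continuous in each variable. The states form a compact convex set, and the work operators form a convex set by Lemma~\ref{lem:protocols}(b). Sion's minimax theorem~\cite{Sion} gives
\[
\inf_\pi\max_\varphi\varphi(W_\pi^{u_0,-u_0})=\max_\varphi w_{u_0}(\varphi)\le0 .
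\]
For an even self-adjoint $W$, the maximum of $\varphi(W)$ over even states is the top of the spectrum of $W$. The proposition follows.
\end{proof}

\subsection{Proof completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that for some $R$, every triple $(G,J,e)$ as in the theorem admits a protocol supported on $B_R(e)$ with $W_\pi^{J_e,-J_e}\le\epsilon$. This inequality involves only the hyperedges meeting $B_R(e)$. So the protocol can be chosen as a function of these hyperedges and their couplings, and Lemma~\ref{lem:protocols}(c) gives the theorem.

Suppose instead that there is a counterexample $(G_R,J_R,e_R)$ for every $R$. For each $r$, the hyperedges meeting $B_r(e_R)$ form one of finitely many rooted hypergraphs, and their couplings lie in a compact set. By a diagonal argument we pass to a subsequence along which, for every $r$, this rooted hypergraph is eventually constant, with compatible labelings, and its couplings converge. The union of these hypergraphs is a connected $d$-bounded $(G,J)$ with a root $e$. A cycle through $e$ would also be present in $G_R$ for all large $R$ in the subsequence. So $e$ lies on no cycle.

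By Proposition~\ref{prop:infinite} there is a protocol for $(G,J,e)$ with work at most $\epsilon/2$. It is supported on some $B_r(e)$. By \eqref{eq:work}, its work is an affine function, with values in $\cA(B_{r+1}(e))$, of the finitely many couplings of the hyperedges meeting $B_r(e)$. For large $R\ge r$ in the subsequence, the same protocol therefore has work at most $\epsilon$ in $(G_R,J_R,e_R)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
First let $\beta<\infty$. Take $d$ from the definition of a tree-like sequence with $\eta=\epsilon/4$. Take $R$ from Theorem~\ref{thm:main} with accuracy $\epsilon/(2d)$. Delete hyperedges as in the definition. For any signs and any state, this changes the free energy by at most $\epsilon n/4$. At most $dn$ hyperedges remain, and from now on balls refer to the remaining hypergraph.

Each ball $B_R(e)$ has bounded size and meets a bounded number of other such balls. We can therefore color the hyperedges with a bounded number of colors so that hyperedges of the same color have disjoint balls. Go through the hyperedges in a fixed order, color by color. If $s_e=-1$, apply the gate of Theorem~\ref{thm:main} for the current couplings, and then reverse the coupling of $e$. Each color contributes one layer. Since Theorem~\ref{thm:main} holds for every input state, the total cost is at most $dn\cdot\epsilon/(2d)$. Adding the cost of the deletion at the start and at the end gives (a).

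The gate at $e$ depends only on the signs of the hyperedges meeting $B_R(e)$. Changing $k$ signs thus changes $O(k)$ gates. Let $S$ be the forward light cone of these gates, so that $|S|=O(k)$. In the Heisenberg picture a gate maps even operators to even operators, and it fixes the even operators whose support it does not meet. So the evolution of an even operator in $\cA(V\setminus S)$ involves none of the changed gates. Odd operators have expectation zero in both output states. This proves (b).

For $\beta=\infty$, use the circuits built for inverse temperature $1/\epsilon$ and accuracy $\epsilon/2$. These suffice, since $0\le\cF_{\infty,J}(\sigma)-\cF_{1/\epsilon,J}(\sigma)\le\frac{\epsilon n}{2}\log2$ for all $J$ and $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:free} and~\ref{cor:stable}]
Applying Theorem~\ref{thm:circuit}(a) to a minimizing state gives $F_\beta(sJ_n)\le F_\beta(J_n)+\epsilon n$. The deletion in the proof above does not depend on the signs. So the same bound holds, for the same $n$, with $J_n$ and $sJ_n$ exchanged. This proves \eqref{eq:allsigns} at each fixed $\beta\in(0,\infty]$. As a function of $1/\beta\in[0,1/\beta_0]$, the quantity $F_\beta/n$ is Lipschitz with constant $\frac12\log2$, so the convergence is uniform.

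Next expand $\Tr e^{-\beta H_{sJ}}$ in powers of $\beta$ and average over $s$. The surviving words are those in which each $\psi_e$ occurs an even number $k_e$ of times. Their total contribution is $\prod_e(\beta J_e)^{k_e}/k_e!$ times the mean trace of a uniformly ordered word. We generate the order by giving the letters independent uniform positions in $[0,1]$. Sorting the word produces the identity times a sign. A pair $\{e,f\}$ with $|e\cap f|$ odd contributes one factor $-1$ for each inversion between its letters, and the other pairs contribute none. A chord of $e$ and a chord of $f$ create an odd number of inversions exactly when they interlace. Summing over $(k_e)$ gives $\E_sZ_\beta(sJ)=Z^{\rm ch}_\beta(J)$. This average lies between $\min_sZ_\beta(sJ)$ and $\max_sZ_\beta(sJ)$, so \eqref{eq:annealed} follows from \eqref{eq:allsigns}.

For Corollary~\ref{cor:stable}, let $\rho$ be a ground state of $H_{J_n}$ and put $\rho_s=\cC_s\rho$, with $\beta=\infty$ and accuracy $\epsilon/2$. Now apply Theorem~\ref{thm:circuit} and \eqref{eq:allsigns}.
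\end{proof}

\section{Loose ends. Proof of Propositions~\ref{prop:passive}, \ref{prop:relax} and~\ref{prop:mirror}}\label{sec:loose}

\begin{proof}[Proof of Proposition~\ref{prop:passive}]
Write $H=H_u$ and $\alpha=\alpha^u$. Take a bath, and a self-adjoint $X\in\cA_\loc\otimes M_k(\C)$ with $\Theta(X_{ab})=p_ap_bX_{ab}$. Then $U=e^{irX}$ defines a protocol for every real $r$. With $\tilde H=H+K$ and $\tilde\omega=\omega\otimes\tau$, its expected work is
\[
ir\,\tilde\omega([\tilde H,X])+\frac{r^2}{2}\,\tilde\omega([X,[\tilde H,X]])+O(r^3).
\]
By hypothesis the linear term vanishes and the quadratic term is nonnegative.

With a trivial bath this gives $\omega([H,x])=0$ for even $x\in\cA_\loc$. The same holds for odd $x$, since $\omega$ is even. As $\cA_\loc$ is a core, $\omega$ is $\alpha$-invariant. Consequently $\tilde\omega([\tilde H,X^2])=0$, and the condition on the quadratic term becomes $\tilde\omega(X[\tilde H,X])\ge0$.

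Let $A\in\cA_\loc$ be even or odd, and let $\lambda\in\R$. Use a bath with levels $|0\rangle,|1\rangle$ of energies $0,\lambda$, where $p_0p_1$ is the parity of $A$. Take $X=A\otimes|1\rangle\langle0|+A^*\otimes|0\rangle\langle1|$. We obtain
\begin{equation}\label{eq:second}
\omega\big(A^*([H,A]+\lambda A)\big)+e^{-\beta\lambda}\,\omega\big(A([H,A^*]-\lambda A^*)\big)\ge0 .
\end{equation}
By the core property, this extends to every even or odd $A$ in the domain of the generator.

By invariance and Bochner's theorem there are finite positive measures $\mu_A,\nu_A$ with
\[
\omega(A^*\alpha_t(A))=\int e^{it\xi}\,d\mu_A(\xi),\qquad\omega(\alpha_t(A)A^*)=\int e^{it\xi}\,d\nu_A(\xi).
\]
In these terms \eqref{eq:second} reads $\int(\xi+\lambda)\,(d\mu_A-e^{-\beta\lambda}d\nu_A)\ge0$. Let $g\in C_c^\infty(\R)$ and write $g(\xi)=\int h(t)e^{it\xi}dt$. Replacing $A$ by $\int h(t)\alpha_t(A)\,dt$ preserves its parity and multiplies both measures by $|g|^2$. Hence $(\xi+\lambda)(d\mu_A-e^{-\beta\lambda}d\nu_A)$ is a positive measure.

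Let $a,b$ be the densities of $\mu_A,\nu_A$ with respect to $\mu_A+\nu_A$. For almost every $\xi$,
\[
(\xi+\lambda)\big(a(\xi)-e^{-\beta\lambda}b(\xi)\big)\ge0\qquad\text{for all rational }\lambda .
\]
Letting $\lambda\to-\xi$ from both sides gives $a(\xi)=e^{\beta\xi}b(\xi)$, that is, $d\nu_A=e^{-\beta\xi}d\mu_A$. Since $\omega$ is even, the measures of a general $A$ are the sums of those of its even and odd parts. By density the relation therefore holds for all $A\in\cA$. This is the spectral form of the KMS condition~\cite[Proposition 5.3.14]{BR}.
\end{proof}

For the remaining two proofs we use the following standard facts. Here $\omega$ is the fixed $u_0$-KMS state, and $\cM$ and $\cZ$ are as before.

\begin{enumerate}
\item[(F1)] \emph{Relative entropy}~\cite[Chapter 5]{OP}. It is nonnegative, vanishes only for equal states, is weak$^*$ lower semicontinuous, and does not increase under unital completely positive maps. It is unchanged when both states are tensored with $\tau$. For normal states it has the same value on $\cA$ and on $\cM$.

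\item[(F2)] \emph{Bounded perturbations}~\cite[Theorem 5.4.4 and Corollary 5.4.5]{BR}, \cite[Chapter 12]{OP}. For every $v$ there are a $v$-KMS state $\omega^v$, given by a cyclic and separating vector for $\cM$, and a finite constant $c_v$, such that for all $\varphi$
\[
D(\varphi\|\omega^v)=D(\varphi\|\omega)+\beta(v-u_0)\varphi(\psi_e)+c_v .
\]
The formula holds whether or not $\varphi$ is even. Its right side is invariant under $\varphi\mapsto\varphi\circ\Theta$ and has $\omega^v$ as its only zero, so $\omega^v$ is even.

\item[(F3)] \emph{Entropy balance}~\cite{JP}. Let $\chi$ be a KMS state at inverse temperature $\beta$ for a dynamics with generator $i[\tilde H,\cdot\,]$, and let $U$ be a unitary in the domain of the generator. Then for every state $\varphi$,
\[
D\big(\varphi(U^*\cdot U)\,\|\,\chi\big)=D(\varphi\|\chi)+\beta\,\varphi(U^*[\tilde H,U]).
\]

\item[(F4)] \emph{Normal KMS states}~\cite[Proposition 5.3.29]{BR}. The normal states of $\cM$ satisfying the $v$-KMS condition are exactly those of the form $\omega^v(T\,\cdot)$, with $T\ge0$ affiliated with $\cZ$. In particular, two such states which agree on $\cZ$ are equal.
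\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:relax}]
Uniqueness follows from (F4). Let $\varphi\in\cN$; such a state exists since $\omega\in\cN$. Apply (F3) to $\varphi\otimes\tau$ and $\chi=\omega^v\otimes\tau$, and then restrict to $\cA$. By (F1),
\begin{equation}\label{eq:secondlaw}
0\le D(\pi\varphi\|\omega^v)\le D(\varphi\|\omega^v)+\beta\,\varphi(W_\pi^{v,v}).
\end{equation}
By (F2), $C=D(\varphi\|\omega^v)$ is finite. So $\gamma=\inf_\pi\varphi(W_\pi^{v,v})$ is finite. The trivial protocol has zero work, and we can choose $\pi_k$ with
\[
\varphi(W_{\pi_k}^{v,v})\le\min(0,\gamma+1/k).
\]
Passing to a subsequence, $\pi_k\varphi$ converges weak$^*$ to a state $\bar\varphi$. By Lemma~\ref{lem:protocols}(a) and the definition of $\gamma$, every protocol $\pi$ satisfies $(\pi_k\varphi)(W_\pi^{v,v})\ge-1/k$. Hence $\bar\varphi(W_\pi^{v,v})\ge0$, and $\bar\varphi$ is $v$-KMS by Proposition~\ref{prop:passive}.

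It remains to show that $\bar\varphi\in\cN$. By \eqref{eq:secondlaw} and lower semicontinuity, all the states $\pi_k\varphi$ and $\bar\varphi$ have relative entropy at most $C$ with respect to $\omega^v$. By (F2), $D(\bar\varphi\|\omega)<\infty$. Formula \eqref{eq:kraus} extends to $\cM$ by normality, and central elements commute with every $U_{ab}$. Thus $\pi_k\varphi=\varphi=\omega$ on $\cZ$.

Central elements need not lie in $\cA$, so we must justify passing to the limit. Let $z\in\cZ$ be self-adjoint with $\|z\|\le1$, and let $0<\delta<1$. By the Kaplansky density theorem there is a self-adjoint $y\in\cA$ with $\|y\|\le1$ such that $x=(z-y)^2/4$ has $\omega^v(x)\le\delta$. Note that $0\le x\le1$. Let $\chi$ be any state with $D(\chi\|\omega^v)\le C$. Monotonicity under the measurement $\{x,1-x\}$ gives $\chi(x)\log(1/\delta)\le C+\log2$. Therefore
\[
|\chi(z)-\chi(y)|\le2\chi(x)^{1/2}\le2\Big(\frac{C+\log2}{\log(1/\delta)}\Big)^{1/2}.
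\]
Apply this to $\pi_k\varphi$ and to $\bar\varphi$. Letting $k\to\infty$ and then $\delta\to0$ gives $\bar\varphi(z)=\omega(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mirror}]
Choose a node $i\in e$. Let $V_1$ be its connected component after $e$ is removed, and let $V_2=V\setminus V_1$. Since $e$ lies on no cycle, $e\cap V_1=\{i\}$. Let $\theta$ be the automorphism of $\cA$ which negates $\psi_j$ for $j\in V_1$ and fixes $\psi_j$ for $j\in V_2$. It commutes with $\Theta$. Every hyperedge $f\ne e$ has even size and lies within $V_1$ or within $V_2$, so $\theta(\psi_f)=\psi_f$. On the other hand $\theta(\psi_e)=-\psi_e$. Hence
\begin{equation}\label{eq:conjugate}
\theta\circ\alpha^v_t=\alpha^{-v}_t\circ\theta .
\end{equation}

\emph{Step 1. Every even $0$-KMS state $\chi$ is $\theta$-invariant.} It suffices to show that $\chi(xy)=0$ when $x\in\cA(V_1)$ is odd and $y\in\cA(V_2)$ is even or odd. If $y$ is even, then $xy$ is odd and there is nothing to prove. Let $y$ be odd. The cavity dynamics $\alpha^0$ preserves $\cA(V_2)$ and parity, so $\alpha^0_t(y)$ anticommutes with $x$ for all $t$. For $f(t)=\chi(x\,\alpha^0_t(y))$ the KMS condition becomes
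\[
f(t+i\beta)=\chi(\alpha^0_t(y)\,x)=-f(t).
\]
This relation extends $f$ to a bounded continuous function on $\C$, which is entire by Morera's theorem. By Liouville's theorem $f$ is constant, and the same relation forces $f=0$.

\emph{Step 2. The automorphism $\theta$ fixes the even part of the center.} By Step 1, the state $\omega^0$ of (F2) is invariant under both $\theta$ and $\Theta$. It is given by a cyclic vector, so both maps are unitarily implemented and extend to normal automorphisms of $\cM$. These preserve $\cZ$. Let $z\in\cZ$ be even, positive and nonzero. By (F4), $\omega^0(z\,\cdot)$ is a multiple of an even $0$-KMS state. By Step 1, for every $x\in\cM$,
\[
\omega^0(zx)=\omega^0(z\,\theta(x))=\omega^0(\theta(z)\,x).
\]
Since $\omega^0$ is faithful on $\cM$, we get $\theta(z)=z$. By linearity this holds for every even $z\in\cZ$.

\emph{Step 3.} By \eqref{eq:conjugate}, $\varphi_v\circ\theta$ is an even normal $(-v)$-KMS state. By Step 2 it agrees with $\varphi_v$, and hence with $\omega$, on the even part of $\cZ$. On the odd part of $\cZ$ all even states vanish. So $\varphi_v\circ\theta$ and $\varphi_{-v}$ agree on $\cZ$, and they are equal by (F4). Evaluating at $\psi_e$ completes the proof.
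\end{proof}

\section{Comparison with the role of the hypergraph}\label{sec:hypergraph}

Corollary~\ref{cor:free} keeps the hypergraph fixed. We now show that in general this is necessary.

Let $\Gamma$ be a simple $q$-regular graph on an even number $m$ of vertices. Its dual hypergraph has one node for each edge of $\Gamma$. It has one hyperedge for each vertex of $\Gamma$, consisting of the edges at that vertex. Thus $n=qm/2$, every node has degree two, and $\psi_e$ anticommutes with $\psi_f$ exactly when $e$ and $f$ are adjacent in $\Gamma$. We take couplings $s\in\{\pm1\}^m$.

\begin{proposition}\label{prop:hypergraph}
Let $q\ge36$ be even. There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\Gamma$ is bipartite, then $F_\infty(s)\le-m/2$ for all $s$.
\item[(b)] If $\Gamma$ is a uniformly random $q$-regular graph, then w.h.p.\ $F_\infty(s)\ge-(1/2-c)m$ for all $s$.
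\item[(c)] In the setting of (b), for all sufficiently large fixed $\beta$,
\[
\liminf_{m\to\infty}\frac1m\big(\log\E_{\Gamma,s}Z_\beta(s)-\E_{\Gamma,s}\log Z_\beta(s)\big)>0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) One side of $\Gamma$ gives $m/2$ disjoint hyperedges. Take a state in which $s_e\psi_e=-1$ for each of them. Every other term anticommutes with one of these, and so has expectation zero.

(b) We use the Lov\'asz theta bound on expectations of anticommuting operators, as in~\cite{HO,ACKK}. Let $A$ be the adjacency matrix of $\Gamma$ and $-\lambda$ its least eigenvalue. Then $A+\lambda I\succeq\frac{q+\lambda}{m}\mathbf 1\mathbf 1^T$. Given a state $\sigma$, put
\[
x_e=\sigma(\psi_e),\qquad Y_{ef}=\tfrac12\,x_ex_f\,\sigma(\psi_e\psi_f+\psi_f\psi_e).
\]
The matrix $Y$ is positive semidefinite, $\Tr Y=\|x\|_2^2$ and $\Tr(AY)=0$. Hence
\[
\|x\|_2^4=\sigma\Big(\sum_ex_e\psi_e\Big)^2\le\sigma\Big(\big(\sum_ex_e\psi_e\big)^2\Big)=\mathbf 1^TY\mathbf 1\le\frac{m\lambda}{q+\lambda}\|x\|_2^2 .
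\]
So $|\sigma(H_s)|\le\sqrt m\,\|x\|_2\le m\sqrt{\lambda/(q+\lambda)}$. By Friedman's theorem~\cite{Friedman}, $\lambda\le2\sqrt{q-1}+o(1)$ w.h.p. For $q\ge36$ we have $2\sqrt{q-1}<q/3$, which gives (b).

(c) In the configuration model, all $n$ edges cross a given balanced bipartition with probability $n!/(2n-1)!!\ge2^{-n}$. Given this event, the graph is simple with probability bounded away from zero. By (a), $\log\E Z_\beta\ge\beta m/2-n\log2-O(1)$. By (b) and the bound $\|H_s\|\le m$, we have $\E\log Z_\beta\le\beta(1/2-c)m+\frac n2\log2+o(m)$. Now take $\beta$ large.
\end{proof}

Random regular graphs and random bipartite regular graphs both give tree-like sequences, with the same hypertree as local limit. By (a) and (b), their free energy densities differ at large $\beta$. So no recursion on the hypertree alone can give the low temperature free energy of all tree-like sequences. Theorem~\ref{thm:main} nevertheless applies to both sequences, with the same gates.

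\section{Open problems}\label{sec:open}

The main question left open is the existence of the free energy limit on a sparse random hypergraph at low temperature. Corollary~\ref{cor:free} reduces it to the convergence of $n^{-1}\log Z_\beta^{\rm ch}$, or equivalently to the model in which all signs are positive. Proposition~\ref{prop:hypergraph} shows that a general solution must use more than the local limit. That example has degree two and large $q$. We do not know whether the local limit suffices at all temperatures when the degree is large compared with $q$.

Our radius $R$ comes from compactness, and we have no explicit bound on it. It would be useful to know its growth in $\beta$ and $1/\epsilon$, and to find an explicit gate. We also do not know whether Theorem~\ref{thm:main} holds for a single term at $\beta=\infty$. Our zero temperature results concern energy densities only.

Finally, our results show that any hardness of preparing low energy states of the sparse model must come from the hypergraph and from the magnitudes of the couplings. Is there an overlap gap property when the hyperedges themselves are resampled, or is there an efficient quantum algorithm? By Theorem~\ref{thm:circuit}, it would be enough to find an algorithm for one convenient choice of signs.

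\end{document}
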